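# Quantile Crossing in Bayesian Quantile Regression Based on the Misspecified Asymmetric Laplace Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian quantile regression with the asymmetric Laplace density (ALD) fits each quantile level separately, and is generally taken to share the crossing defect of the classical estimator. We determine where its fitted planes actually cross, for independent but non-identically distributed responses and non-random covariates. Almost surely, for all large $n$, the posterior mean planes do not cross at any two levels in a given compact subinterval of $(0,1)$, however close the levels are. The posteriors can even be coupled so that, with probability tending to one, their draws do not cross. Crossing is confined to the tails, and we locate the level at which it begins up to a factor $1+o(1)$. With the usual prior on the ALD scale $\sigma$, this level is $n^{-1/2+o(1)}$ for every tail index $0\le\xi<1$. With $\sigma$ fixed it is $n^{-1/(1+\xi)+o(1)}$ for $\xi>0$, and for $\xi=0$ we obtain the upper bound $n^{-1+o(1)}$. A prior on $\sigma$, although harmless for consistency, therefore has a definite cost.

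**Keywords:** Asymmetric Laplace density, Bayesian quantile regression, Misspecified models, Quantile crossing

## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) estimates the $\tau^{th}$ quantile of $Y_i$ at a covariate vector $x_i\in\mathbb R^p$ by minimizing

$$R_\tau(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-x_i^T\beta),\qquad \rho_\tau(u)=\tau u+\max(-u,0).$$

Yu and Moyeed (2001) use the ALD as a working likelihood. With scale $\sigma$ and prior density $\pi$, this gives the posterior

$$\Pi_{n,\tau}(d\beta)\propto \exp\{-R_\tau(\beta)/\sigma\}\,\pi(\beta)\,d\beta. \tag{1}$$

Sriram, Ramamoorthi and Ghosh (2013) proved that, at a single level $\tau$, this posterior is consistent although the ALD is misspecified. They treated both a fixed $\sigma$ and a prior on $\sigma$, and left open what is gained or lost by using such a prior.

In applications (1) is fitted at many levels. We ask whether the resulting fits are compatible with one another, and whether the treatment of $\sigma$ affects the answer. More formally, let $\mathcal X$ be the covariate domain. Call a curve $\beta(\cdot)$ *non-crossing* on an interval if $\tau\mapsto x^T\beta(\tau)$ is strictly increasing there for every $x\in\mathcal X$. The classical estimator fails this requirement: with one covariate, consecutive solutions pivot about a data point and so intersect there. On what range of levels is the posterior mean $\bar\beta_n(\tau)$ non-crossing?

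Our starting point is that $R_\tau$ is affine in $\tau$. For fixed $\sigma$, the posteriors (1) therefore form an exponential family in the level, and

$$\bar\beta_n'(\tau)=\frac n\sigma\,\mathrm{Cov}_{\Pi_{n,\tau}}(\beta)\,\bar x_n,\qquad \bar x_n=\frac1n\sum_{i=1}^n x_i. \tag{2}$$

Crossing is thus a property of the posterior covariance. That covariance is governed by the observations lying within a posterior standard deviation of the fitted plane. At central levels their number is of order $\sqrt n$. It falls towards the tails, and crossing begins when it reaches a certain multiple of $\log n$. A prior on $\sigma$ hastens the fall, because the learned scale tends to zero in the tails.

The existing theory for (1) gives root-$n$ concentration, normal approximations and variance corrections at a fixed level (Chernozhukov and Hong 2003; Sriram 2015; Yang, Wang and He 2016; Sriram and Ramamoorthi 2020). Such results order finitely many fixed levels, but not a continuum. Crossing has instead been handled by joint modelling (Tokdar and Kadane 2012; Kohns and Szendrei 2025) or by post-processing (Chernozhukov, Fernández-Val and Galichon 2010; Rodrigues and Fan 2017). Rodrigues and Fan observe that separate ALD fits cross in small samples, particularly at extreme levels.

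For the classical estimator, Bassett and Koenker (1982) proved monotonicity at $\bar x_n$, and Neocleous and Portnoy (2008) proved it along suitably coarse grids of levels. The work closest to ours is Fernandes, Guerre and Horta (2021). They smooth $R_\tau$ with a kernel, obtain an analogue of (2) involving an inverse Hessian, and use it to estimate the derivative of the coefficient curve. They work on compact ranges of levels, with bandwidth of larger order than $(\log n/n)^{1/3}$. We show that the unmodified ALD posterior needs no smoothing, joint model or correction on such ranges, and we find where this ceases to be true. To our knowledge neither fact was known.

Our proofs borrow the identity of Knight (1998), convexity arguments as in Hjort and Pollard (1993), and the characterization of regression quantiles by residual signs from Koenker and Bassett (1978). The balance between a large deviation in a window of logarithmic size and the number of such windows goes back to Erdős and Rényi (1970).

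Section 2 states the assumptions and results, and section 3 gives examples. Section 4 contains the proofs, and section 5 completes them for a prior on $\sigma$. We conclude in section 6.

## 2 Assumptions and Main Results

The dimension $p\ge2$ is fixed, and $P$ is the true law of the data. We write $a_n\ll b_n$ for $a_n/b_n\to0$. The letter $C$ denotes constants that may change from line to line.

We consider two treatments of the scale. *Fixed $\sigma$* means that one positive constant is used at every level. *A prior on $\sigma$* means that at each level $\sigma$ is a priori independent of $\beta$, with density proportional to $\sigma^{-a_1-1}e^{-a_2/\sigma}$ for constants $a_1,a_2\ge0$. In that case $\Pi_{n,\tau}$ denotes the marginal posterior of $\beta$.

The first assumption concerns $\pi$, which may be improper and is the same at all levels.

**Assumption 1a** (central levels): $\pi$ is positive, bounded and Lipschitz.

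**Assumption 1b** (tail levels): In addition, $\pi(\tilde\beta)/\pi(\beta)\le(1+|\tilde\beta-\beta|)^C$ for all $\beta,\tilde\beta$.

Normal priors satisfy 1a. Flat and Student priors also satisfy 1b, which keeps the prior locally flat as the true coefficient moves off to infinity.

The covariates are non-random and include an intercept. They lie in $\mathcal X=\{1\}\times K$, where $K\subset\mathbb R^{p-1}$ is compact and convex. Let $M=\max_{x\in\mathcal X}|x|$.

**Assumption 2:**

(i) The measures $n^{-1}\sum_{i\le n}\delta_{x_i}$ converge weakly to a law $\mu$ with mean $\bar x$, and $\int xx^Td\mu$ is positive definite.

(ii) The support of $\mu$ contains a point other than $\bar x$ in the relative interior of $\mathcal X$.

Part (ii) is used only to show that crossing can occur at all. It excludes, for example, the two-sample problem.

The remaining assumptions concern the true distributions.

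**Assumption 3:** The $Y_i$ are independent with quantile functions $\tau\mapsto x_i^T\beta_0(\tau)$. The curve $\beta_0$ is continuously differentiable on $(0,1)$, and $x^T\beta_0'(\tau)>0$ for all $x\in\mathcal X$ and all $\tau$.

We may thus write $Y_i=x_i^T\beta_0(U_i)$ with independent uniform $U_i$. Put

$$s(\tau)=\bar x^T\beta_0'(\tau),\qquad v(\tau)=\beta_0'(\tau)/s(\tau).$$

The next condition is of the type used in extremal quantile regression (Chernozhukov 2005). We state it for the lower tail. The upper tail is handled by changing the sign of the response.

**Assumption 4:** The function $s$ is regularly varying at $0$ with index $-1-\xi$, where $\xi\ge0$. As $\tau\to0$, $v(\tau)$ tends to a vector $v(0)$ with $x^Tv(0)>0$ on $\mathcal X$.

A moment condition is needed only with a prior on $\sigma$.

**Assumption 5:** $\int_0^1|\beta_0(u)|\,du<\infty$.

The Rosenblatt (1952) map of a positive continuous density on $\mathbb R^p$ has as its $j^{th}$ component the conditional distribution function of coordinate $j$ given the earlier coordinates. Let $B_n(\tau,\cdot):(0,1)^p\to\mathbb R^p$ be the inverse of this map for $\Pi_{n,\tau}$. If $U$ is uniform on $(0,1)^p$, then $B_n(\tau,U)$ has law $\Pi_{n,\tau}$ for every $\tau$.

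**Theorem 1.** *Let assumptions 1a, 2(i) and 3 hold. Let $\sigma$ be fixed, or let it have a prior and assumption 5 hold. For every compact interval $T\subset(0,1)$, the following hold a.s. $[P]$.*

*(a) $\sup_{\tau\in T}|\bar\beta_n'(\tau)-\beta_0'(\tau)|\to0$. In particular, $\bar\beta_n$ is non-crossing on $T$ for all large $n$.*

*(b) For every $\epsilon>0$ and all large $n$, all the curves $B_n(\cdot,u)$ with $u\in[\epsilon,1-\epsilon]^p$ are non-crossing on $T$.*

By (b), the separately fitted posteriors are the exact marginals of one random curve, which is non-crossing with probability tending to one.

To describe the tail, define the last crossing level

$$\hat\tau_n=\sup\{\tau\in(0,1/2]:\ \min_{x\in\mathcal X}x^T\bar\beta_n'(\tau)\le0\},\qquad\sup\emptyset=0.$$

Let $\sigma(\tau)=\sigma$ when the scale is fixed. With a prior on $\sigma$, let $\sigma(\tau)$ be

$$\sigma_0(\tau)=\int_0^1\{\min(u,\tau)-u\tau\}\,s(u)\,du. \tag{3}$$

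This is the limiting average check loss, which Sriram et al. (2013) identified as the point of consistency for $\sigma$. The effective number of observations at level $\tau$ is

$$m_n(\tau)=\sqrt{n\sigma(\tau)/s(\tau)}.$$

We also need a constant. Let $\mathbb S=(\mathcal X\cup-\mathcal X)\times[0,\infty)$. For a vector $v$ with $x^Tv>0$ on $\mathcal X$, define the measure $\lambda_v$ on $\mathbb S$ by

$$\int\phi\,d\lambda_v=\int\!\!\int_0^\infty\frac{\phi(x,r)+\phi(-x,r)}{x^Tv}\,dr\,\mu(dx),$$

and put $\lambda=\lambda_{v(0)}$. For a Radon measure $\nu$ on $\mathbb S$, let

$$V_\nu(b)=\int(z^Tb-r)^+\,\nu(dz,dr),\qquad J(\nu)=\int(h\log h-h+1)\,d\lambda,$$

where $h=d\nu/d\lambda$. Set $J(\nu)=\infty$ if there is no such density. Let $\Sigma(\nu)$ be the covariance matrix of the density proportional to $e^{-V_\nu}$, and define

$$\Psi(\nu)=\min_{x\in\mathcal X}x^T\Sigma(\nu)\bar x,\qquad I_*=\inf\{J(\nu):J(\nu)<\infty,\ \Psi(\nu)\le0\}.$$

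Thus $I_*$ is the least entropy cost of a local configuration of residuals that produces a crossing. It depends only on $\mathcal X$, $\mu$ and $v(0)$. Lemma 4 shows that it is well defined and that $0<I_*<\infty$.

**Theorem 2.** *Let assumptions 1b, 2, 3 and 4 hold. In (a) and (b), let $\tau_n^*\to0$ satisfy*

$$m_n(\tau_n^*)\sim\frac{\kappa\log n}{I_*}.$$

*(a) Suppose $\sigma$ has a prior, assumption 5 holds and $\xi<1$. Take $\kappa=1/2$. Then $\tau_n^*=n^{-1/2+o(1)}$, and $\hat\tau_n/\tau_n^*\to1$ in probability $[P]$.*

*(b) Suppose $\sigma$ is fixed and $\xi>0$. Take $\kappa=\xi/(1+\xi)$. Then $\tau_n^*=n^{-1/(1+\xi)+o(1)}$, and $\hat\tau_n/\tau_n^*\to1$ in probability $[P]$.*

*(c) Suppose $\sigma$ is fixed and $\xi=0$. Then for every $\epsilon>0$, $\hat\tau_n\le n^{-1+\epsilon}$ for all large $n$ a.s. $[P]$.*

**Remark 1.** In (a) and (b) the proof produces levels just below $\tau_n^*$ at which $x^T\bar\beta_n'(\tau)$ is strictly negative for some $x\in\mathcal X$. So the planes cross there, and do not merely touch.

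## 3 Applications

Let $Y_i=x_i^T\alpha_1+(x_i^T\alpha_2)\varepsilon_i$, where $x^T\alpha_2>0$ on $\mathcal X$. Let the $\varepsilon_i$ be i.i.d. with a continuous positive density $f$ and quantiles $z_\tau$. Then assumption 3 holds, $v(\tau)$ is constant and $s(\tau)=\bar x^T\alpha_2/f(z_\tau)$. We take assumptions 1b and 2 as given.

### 3.1 Normal Location Scale Models

Here $f(z_\tau)\sim\tau\sqrt{2\log(1/\tau)}$, so $\xi=0$. Also $\sigma_0(\tau)=\bar x^T\alpha_2\,f(z_\tau)$. With a prior on $\sigma$ we get $m_n(\tau)=\sqrt n f(z_\tau)$, and hence

$$\hat\tau_n=\frac{1+o_P(1)}{2I_*}\sqrt{\frac{\log n}{n}}.$$

With $\sigma$ fixed, $\log n\ll m_n(\tau)\ll n\tau$ uniformly on $[(\log n)^2/n,1/2]$. Corollary 1 below then gives, almost surely for all large $n$,

$$\hat\tau_n\le(\log n)^2/n.$$

The number of observations beyond the last crossing level is thus of order $\sqrt{n\log n}$ in the first case, and at most of order $(\log n)^2$ in the second.

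### 3.2 Models with Power Tails

Suppose $s(\tau)\sim c\tau^{-1-\xi}$ with $0<\xi<1$, and the errors have a finite mean. Student errors with $1/\xi$ degrees of freedom are an example. By (3), $\sigma_0(\tau)\sim\tau^2s(\tau)/\{\xi(1-\xi)\}$. With a prior on $\sigma$ and with $\sigma$ fixed, theorem 2 gives respectively

$$\tau_n^*=\frac{\sqrt{\xi(1-\xi)}}{2I_*}\,\frac{\log n}{\sqrt n}\qquad\text{and}\qquad\tau_n^*=\left\{\frac{c\,\xi^2(\log n)^2}{(1+\xi)^2I_*^2\,\sigma n}\right\}^{1/(1+\xi)}.$$

The second level is smaller than the first by a power of $n$.

## 4 Details of the Proofs

The form of the posterior enters the proofs only through proposition 2. We prove that proposition here for fixed $\sigma$, and in section 5 for a prior on $\sigma$. Throughout, $n$ is large enough for the design to have full rank.

**Proposition 1.** *For fixed $\sigma$, $\Pi_{n,\tilde\tau}(d\beta)\propto e^{(\tilde\tau-\tau)n\bar x_n^T\beta/\sigma}\,\Pi_{n,\tau}(d\beta)$, and (2) holds.*

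*Proof.* We have

$$R_{\tilde\tau}(\beta)=R_\tau(\beta)+(\tilde\tau-\tau)\,n(\bar Y_n-\bar x_n^T\beta). \tag{4}$$

Since $\pi$ is bounded and $R_\tau$ grows linearly, we may differentiate under the integral sign. □

For a level $\tau$, a centre $c\in\mathbb R^p$ and a number $k>0$, put $\ell=s(\tau)k/n$ and $Z_i=Y_i-x_i^Tc$. The *local loss* and the *residual measure* are

$$V(b)=\frac{R_\tau(c+\ell b)-R_\tau(c)}{k\ell},\qquad \nu=\frac1k\sum_{i:Z_i\ne0}\delta_{(\mathrm{sgn}(Z_i)x_i,\ |Z_i|/\ell)}. \tag{5}$$

The directional derivative of $R_\tau$ at $c$ is

$$D(b)=\sum_{Z_i\neq0}(I_{(Z_i<0)}-\tau)x_i^Tb+\sum_{Z_i=0}\rho_\tau(-x_i^Tb).$$

**Lemma 1.**

*(a) $V=V_\nu+D/k$.*

*(b) If $c$ minimizes $R_\tau$ and at most $p$ of the $Z_i$ vanish, then $0\le D(b)\le pM|b|$.*

*(c) $R_{\tau+tk/n}(c+\ell b)-R_{\tau+tk/n}(c)=k\ell\{V(b)-t\bar x_n^Tb\}$.*

*Proof.* Part (a) is Knight's identity: for $Z\ne0$,

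$$\rho_\tau(Z-y)-\rho_\tau(Z)=(I_{(Z<0)}-\tau)y+(\mathrm{sgn}(Z)y-|Z|)^+.$$

For (b), note that $D\ge0$ at a minimizer and that $D(b)+D(-b)=\sum_{Z_i=0}|x_i^Tb|$. Part (c) follows from (4). □

Direct integration gives

$$V_{\lambda_v}(b)=\tfrac12b^TH_vb,\qquad H_v=\int\frac{xx^T}{x^Tv}\,\mu(dx),\qquad H_v^{-1}\bar x=v. \tag{6}$$

Convergence of measures on $\mathbb S$ will mean vague convergence, and $d$ is a metric for it. The function $(z,r)\mapsto(z^Tb-r)^+$ is continuous with compact support. Hence $\nu_n\to\nu$ implies $V_{\nu_n}\to V_\nu$ pointwise.

We use standard facts about finite convex functions $V_n$ converging pointwise to a finite $V$. The convergence is locally uniform, and so is that of the subgradients when $V$ is differentiable (Rockafellar 1970, theorems 10.8 and 24.5). If $V$ is a strictly convex quadratic, minimizers and minima converge. If $V$ is superlinear, meaning $V(b)/|b|\to\infty$, convergence on a large sphere and convexity give

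$$V_n(b)\ge(M+1)|b|-C\quad\text{for all }b\text{ and all large }n. \tag{7}$$

By dominated convergence, $\Sigma$ and $\Psi$ are therefore continuous at every $\nu$ for which $V_\nu$ is superlinear.

The next lemma collects the uniform probability bounds. Let $W_n(u)=\sum_{i\le n}x_i(I_{(U_i\le u)}-u)$. For a box $A$, let

$$N_n(A,\beta,\tilde\beta)=\#\{i\le n:\ x_i\in A,\ x_i^T\beta<Y_i<x_i^T\tilde\beta\},$$

and let $\bar N_n(A,\beta,\tilde\beta)$ be its expectation, computed for non-random arguments.

**Lemma 2.** *There are events $\Omega_n$, which almost surely occur for all large $n$, on which the following hold.*

*(a) For every $\beta$, at most $p$ of the residuals $Y_i-x_i^T\beta$ vanish.*

*(b) $|W_n(u)|\le C(\sqrt{nu\log n}+\log n)$ for all $u\in(0,1)$.*

*(c) $|N_n-\bar N_n|\le C(\sqrt{\bar N_n\log n}+\log n)$ for all $A,\beta,\tilde\beta$.*

*Proof.* Any $p+1$ design vectors satisfy a linear relation. If their residuals vanish, the responses satisfy the same relation, which has probability zero. This gives (a).

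For (c), let $j_i(\beta)$ be the number of $j\in\{1,\dots,n-1\}$ with $x_i^T\beta_0(j/n)\le x_i^T\beta$. The vector $(j_i(\beta))_{i\le n}$ is determined by the position of $\beta$ relative to fewer than $n^2$ hyperplanes, so it takes $O(n^{2p})$ values. Boxes cut out $O(n^{2p})$ subsets of the design. The event $x_i^T\beta<Y_i<x_i^T\tilde\beta$ lies between the events

$$\{j_i(\beta)+1<nU_i<j_i(\tilde\beta)\}\quad\text{and}\quad\{j_i(\beta)\le nU_i\le j_i(\tilde\beta)+1\}.$$

So each $N_n$ lies between two members of a polynomially large family of sums of independent indicators, whose means differ by at most $2$. Bernstein's inequality and a union bound give (c) outside an event of probability $O(n^{-2})$.

The same inequality gives (b) at the points $j/n$. It also shows that each interval $[j/n,(j+1)/n]$ contains at most $C\log n$ of the $U_i$, which extends (b) to all $u$. The Borel–Cantelli lemma completes the proof. □

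*Convention.* From now on, limits are taken along an arbitrary subsequence of sample sizes and for arbitrary data sets $\omega_n\in\Omega_n$. A statement proved in this way holds uniformly over $\Omega_n$.

Call a sequence of levels *regular* if $\tau_n\to\tau_\infty\in(0,1)$. Under assumptions 1b and 4, we also call it regular if $\tau_n\to\tau_\infty=0$ and $n\tau_n\gg\log n$. For a regular sequence write $v=v(\tau_\infty)$ and $s_n=s(\tau_n)$.

If $u_n/\tau_n\to1$, then $\beta_0'(u_n)/s_n\to v$. This follows from continuity, or from the uniform convergence theorem for regularly varying functions (Bingham, Goldie and Teugels 1987). The density $f_i$ of $Y_i$ equals $1/x_i^T\beta_0'(u)$ at $x_i^T\beta_0(u)$. Hence, uniformly in $i$,

$$f_i(y)=\frac{1+o(1)}{s_n\,x_i^Tv}\qquad\text{when }y-x_i^T\beta_0(\tau_n)=o(\tau_ns_n). \tag{8}$$

Let $\hat\beta(\tau)$ be the lexicographically smallest minimizer of $R_\tau$.

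**Lemma 3.** *Let $\tau_n$ be regular, let $\log n\ll k_n\ll n\tau_n$, and put $\ell_n=s_nk_n/n$.*

*(a) $\hat\beta(\tau_n)-\beta_0(\tau_n)=o(\tau_ns_n)$, and $R_{\tau_n}(\beta_0(\tau_n))-R_{\tau_n}(\hat\beta(\tau_n))=o(n\tau_n^2s_n)$.*

*(b) The residual measure with centre $\hat\beta(\tau_n)$ and $k=k_n$ converges to $\lambda_v$.*

*(c) $\{\hat\beta(\tau_n\pm k_n/n)-\hat\beta(\tau_n)\}/\ell_n\to\pm v$.*

*Proof.* Take any centre $c_n=\beta_0(\tau_n)+o(\tau_ns_n)$, with residual measure $\nu_n$. Let $e_1$ be the first coordinate vector, let $a>0$, and let $A$ be the intersection of $\mathcal X$ with a box whose boundary is $\mu$-null. By lemma 2(c) and (8),

$$\nu_n(A\times[0,a))=\frac{N_n(A,c_n,c_n+a\ell_ne_1)}{k_n}\to a\int_A\frac{\mu(dx)}{x^Tv}.$$

The same holds for $(-A)\times[0,a)$. Therefore $\nu_n\to\lambda_v$.

Apply this first with $c_n=\beta_0(\tau_n)$ and an auxiliary sequence $\sqrt{n\tau_n\log n}\ll k_n\ll n\tau_n$. Then $|D(b)|\le(|W_n(\tau_n)|+pM)|b|=o(k_n)|b|$, so the local loss tends to $b^TH_vb/2$. Its minimizers and its minimum tend to zero, which gives (a).

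By (a) we may now take $c_n=\hat\beta(\tau_n)$ with the given $k_n$, which proves (b). By lemma 1(c), the vector in (c) minimizes $V(b)\mp\bar x_n^Tb$. This function converges to $b^TH_vb/2\mp\bar x^Tb$, whose minimizer is $\pm v$ by (6). □

Write $V_{n,\tau}$ and $\nu_{n,\tau}$ for (5) with $c=\hat\beta(\tau)$ and $k=m_n(\tau)$. With this choice, $k\ell=\sigma(\tau)$. The next proposition shows that the residual measure determines the derivative of the posterior mean, even when that measure is atypical.

**Proposition 2.** *Let $\tau_n$ be regular, and let $m_n=m_n(\tau_n)$ satisfy $1\ll m_n\ll n\tau_n$. If $\sigma$ has a prior, suppose also that $\tau_n\ge n^{-2/3}$. Suppose $\nu_{n,\tau_n}\to\nu$, with $V_\nu$ superlinear. Put $\ell_n=s_nm_n/n$.*

*For $|t|\le1$, the posterior of $b=(\beta-\hat\beta(\tau_n))/\ell_n$ at level $\tau_n+tm_n/n$ has an unnormalized, locally Lipschitz density $q_n(t,b)$ with the following properties.*

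*(a) Let $q(t,b)=\exp\{-V_\nu(b)+t\bar x^Tb\}$. Then $q_n\to q$ and $\partial_tq_n\to\partial_tq$ locally uniformly. For every $j$, both $q_n$ and $|\partial_tq_n|$ are eventually bounded by $C_j(1+|b|)^{-j}$.*

*(b) If $\tau_\infty>0$, then $\nu=\lambda_v$, and the statements in (a) also hold for $\nabla_bq_n$ wherever it exists.*

*Proof for fixed $\sigma$.* Put

$$y_n(t,b)=V_{n,\tau_n}(b)-t\bar x_n^Tb,\qquad w_n(b)=\frac{\pi(\hat\beta(\tau_n)+\ell_nb)}{\pi(\hat\beta(\tau_n))}.$$

By lemma 1(c) we can take $q_n=w_ne^{-y_n}$. By lemma 1(a,b), $V_{n,\tau_n}\to V_\nu$, and so $y_n\ge|b|-C$ by (7). Also $\ell_n=\sigma(\tau_n)/m_n\to0$. It follows that $w_n\to1$ locally uniformly and that $w_n\le C(1+|b|)^C$. Here we use assumption 1a and lemma 3(a) if $\tau_\infty>0$, and assumption 1b otherwise. This proves (a).

If $\tau_\infty>0$, then $m_n$ is of order $\sqrt n$, so $\nu=\lambda_v$ by lemma 3(b). Hence $\nabla V_{n,\tau_n}(b)\to H_vb$ locally uniformly. Moreover $|\nabla w_n|\le C\ell_n$.

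It remains to bound $\nabla V_{n,\tau_n}$ globally. We claim that $\nu_{n,\tau_n}(r<L)\le CL$ for all $L\ge1$. When $L\ell_n$ is below a small constant, this follows from lemma 2(c), since the $f_i$ are uniformly bounded near $x_i^T\hat\beta(\tau_n)$. Otherwise it holds because the total mass is at most $n/m_n=s_n/\ell_n$. Therefore $0\le V_{n,\tau_n}(b)\le C(1+|b|^2)$. Convexity gives $|\nabla V_{n,\tau_n}(b)|\le C(1+|b|)$, and (b) follows. □

Under the conditions of proposition 2, dominated convergence gives, for any $t_n\to0$,

$$\frac{\bar\beta_n'(\tau_n+t_nm_n/n)}{s_n}=\frac{\partial}{\partial t}\,\frac{\int b\,q_n(t,b)\,db}{\int q_n(t,b)\,db}\bigg|_{t=t_n}\longrightarrow\Sigma(\nu)\bar x. \tag{9}$$

Combining (9) with lemma 3(b) and (6) yields the following.

**Corollary 1.** *Let $\tau_n$ be regular, with $\tau_n\ge n^{-2/3}$ if $\sigma$ has a prior. If $\log n\ll m_n(\tau_n)\ll n\tau_n$, then $\bar\beta_n'(\tau_n)/s(\tau_n)\to v(\tau_\infty)$.*

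The next three lemmas deal with levels at which $m_n(\tau)$ is of order $\log n$. They are used only for theorem 2, whose assumptions we adopt. In them $v=v(0)$ and $H=H_v$. We use the standard variational formula

$$J(\nu)=\sup_{\phi\in C_c(\mathbb S)}\left\{\int\phi\,d\nu-\Lambda(\phi)\right\},\qquad\Lambda(\phi)=\int(e^\phi-1)\,d\lambda. \tag{10}$$

It shows that $J$ has compact sublevel sets. Clearly $J$ vanishes only at $\lambda$.

**Lemma 4.** *If $J(\nu)<\infty$, then $V_\nu(b)\sim b^THb/2$ as $|b|\to\infty$. Further, $0<I_*<\infty$, and*

$$I_*=\inf\{J(\nu):J(\nu)<\infty,\ \Psi(\nu)<0\}.$$

*Proof.* Let $\nu_L$ be $1/L$ times the image of $\nu$ under $r\mapsto r/L$. Then $J(\nu_L)=J(\nu)/L\to0$, so $\nu_L\to\lambda$. Since $V_{\nu_L}(b)=V_\nu(Lb)/L^2$, the first claim follows from (6).

Consequently $\Psi$ is continuous on $\{J<\infty\}$, and the infimum defining $I_*$ is attained if it is finite. As $\Psi(\lambda)=\min_{x\in\mathcal X}x^Tv>0$, we get $I_*>0$.

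*Finiteness.* Let $z$ be the point in assumption 2(ii). As $L\to\infty$,

$$(H+Lzz^T)^{-1}\bar x\to w=v-\frac{z^Tv}{z^TH^{-1}z}\,H^{-1}z.$$

We have $z^Tw=0$. Also $w\ne0$, because $\bar x$ is not a multiple of $z$. Since $z$ is a relative interior point, $x^Tw<0$ for some $x\in\mathcal X$. Fix $L$ with $x^T(H+Lzz^T)^{-1}\bar x<0$.

For a neighborhood $A$ of $z$ in $\mathcal X$, let $\nu$ have $\lambda$-density $1+L/\lambda(A\times[0,1])$ on $(A\cup-A)\times[0,r_0]$, and density $1$ elsewhere. Then $J(\nu)<\infty$. Letting $r_0\to\infty$ and then shrinking $A$ to $z$ gives $\Sigma(\nu)\to(H+Lzz^T)^{-1}$. So $\Psi(\nu)<0$ for some such $\nu$.

*Strict inequality.* Suppose $J(\nu)<\infty$ and $x^T\Sigma(\nu)\bar x=0$ for some $x\in\mathcal X$. We show that an arbitrarily cheap perturbation makes this quantity negative.

Let $E_\nu$ denote expectation under the density proportional to $e^{-V_\nu}$. Put

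$$\Gamma(b)=\{x^T(b-E_\nu b)\}\{\bar x^T(b-E_\nu b)\},\qquad\chi(z,r)=E_\nu\{\Gamma(b)(z^Tb-r)^+\}.$$

Since $E_\nu\Gamma=0$, for any bounded Borel set $A\subset\mathbb S$,

$$\frac{d}{d\epsilon}\,x^T\Sigma(\nu+\epsilon\lambda|_A)\bar x\,\Big|_{\epsilon=0+}=-\int_A\chi\,d\lambda.$$

Also $J(\nu+\epsilon\lambda|_A)\to J(\nu)$ as $\epsilon\to0$. The function $\chi$ is continuous, so it suffices to find one point in the support of $\lambda$ where $\chi>0$.

The first coordinate of every covariate is $1$, so

$$\int\frac{x^TH^{-1}z}{z^Tv}\,\mu(dz)=x^TH^{-1}He_1=1.$$

Hence some $z$ in the support of $\mu$ has $x^TH^{-1}z>0$. For this $z$ we also have $\bar x^TH^{-1}z=z^Tv>0$.

Under the density proportional to $(z^Tb-r)^+e^{-V_\nu(b)}$, the vector $y=b/r$ has density proportional to

$$(z^Ty-1)^+\exp\{-r^2(\tfrac12+o(1))\,y^THy\}.$$

Here the $o(1)$, as $r\to\infty$, is uniform on the half-space $z^Ty\ge1$. By Laplace's principle, $y$ converges in mean square to the minimizer of $y^THy$ on that half-space, which is $y_*=H^{-1}z/(z^TH^{-1}z)$. Therefore

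$$\frac{\chi(z,r)}{r^2E_\nu(z^Tb-r)^+}\to(x^Ty_*)(\bar x^Ty_*)>0,$$

and $\chi(z,r)>0$ for large $r$. □

The measure $\nu_{n,\tau}$ is centred at an estimate, so its points are dependent. Conditioning restores independence.

**Lemma 5.** *Let $\mathcal G$ be a finite set of levels. Condition on the fits $\hat\beta(\tau)$, $\tau\in\mathcal G$, and on the signs of all their residuals. Responses lying on a fitted plane are then determined. The others are independent, and each has its original law restricted to the interval prescribed by its signs.*

*Proof.* The loss is convex and piecewise linear. So $c=\hat\beta(\tau)$ if and only if $D(b)\ge0$ for all $b$, with strict inequality for lexicographically negative $b$. This condition involves the data only through the signs of the residuals at $c$. It also forces the $x_i$ with zero residual to span $\mathbb R^p$, since otherwise $D(b)=D(-b)=0$ for some $b\ne0$.

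Fix an array of signs of positive probability, and let $B$ be the set of indices having a zero sign at some level. The zero signs define each fit as a linear function of $Y_B=(Y_i)_{i\in B}$. By the first paragraph, the array occurs exactly when the residuals from these linear functions have the prescribed signs. Given $Y_B$, this restricts each remaining $Y_i$ to an interval and imposes no joint constraint. □

Write $P^\omega$ for this conditional law at the data set $\omega$. If $P^\omega(\Omega_n)>0$, then $P^\omega=P^{\omega'}$ for some $\omega'\in\Omega_n$. Hence, for every event $F$,

$$P(F\cap\Omega_n)\le\sup_{\omega\in\Omega_n}P^\omega(F\cap\Omega_n). \tag{11}$$

The function $g(\tau)=m_n(\tau)/\sqrt n$ is continuous, positive and regularly varying at $0$. Its index is $\gamma=(1+\xi)/2$ for fixed $\sigma$, and $\gamma=1$ with a prior on $\sigma$ (lemma 7). In parts (a) and (b) of theorem 2 we have $\kappa=1-1/(2\gamma)>0$. Regular variation then gives

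$$n\tau_n^*=n^{\kappa+o(1)},\qquad m_n(y\tau_n^*)\sim\frac{y^\gamma\kappa\log n}{I_*}, \tag{12}$$

the latter locally uniformly in $y>0$.

**Lemma 6.** *Fix $L$ and put $\delta_n=(\log n)^2/n$. Let $\mathcal G_n\subset[\tau_n^*/2,L\tau_n^*]$ be an arithmetic progression with step $\delta_n$ that contains $\tau_n$ and $\tau_n\pm\delta_n$. Let $\omega_n\in\Omega_n$. Under $P^{\omega_n}$ the following hold.*

*(a) For each $r_0$ and all large $n$, the restriction of $\nu_{n,\tau_n}$ to $\{r\le r_0\}$ involves only responses lying strictly between the planes fitted at $\tau_n-\delta_n$ and $\tau_n+\delta_n$.*

*(b) $\nu_{n,\tau_n}$ satisfies the large deviation principle with speed $m_n=m_n(\tau_n)$ and rate function $J$.*

*Proof.* By lemma 3(c), uniformly over the grid,

$$\hat\beta(\tau\pm\delta_n)-\hat\beta(\tau)=\pm\delta_ns(\tau)(v+o(1)).$$

So the fitted planes are ordered over $\mathcal X$. The gaps next to level $\tau_n$ are of larger order than $\ell_n=s_nm_n/n$, which proves (a).

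Consider either cell adjacent to the plane at $\tau_n$. By lemma 2(c) and (8), the covariates in this cell satisfy $(n\delta_n)^{-1}\sum\delta_{x_i}\to\mu$ weakly. By lemma 5 and (8), their responses are conditionally independent, with densities $(1+o(1))/(\delta_ns_nx_i^Tv)$ on the cell. Since $\ell_n/(m_n\delta_ns_n)=1/(n\delta_n)$, the conditional mean measure of $\nu_{n,\tau_n}$ converges to $\lambda$.

Each point falls in a given compact subset of $\mathbb S$ with probability $O(m_n/(n\delta_n))=o(1)$. Independence and $\log(1+a)=a+O(a^2)$ therefore give, for $\phi\in C_c(\mathbb S)$,

$$\frac1{m_n}\log E^{\omega_n}\exp\left\{m_n\int\phi\,d\nu_{n,\tau_n}\right\}\to\Lambda(\phi).$$

Let $c_j=\sup_nE^{\omega_n}\nu_{n,\tau_n}(r\le j)$, which is finite. For $a>0$, the exponential Markov inequality gives

$$P^{\omega_n}\{\nu_{n,\tau_n}(r\le j)>(e-1)c_j+aj\}\le e^{-ajm_n}.$$

The positive measures satisfying $\nu(r\le j)\le(e-1)c_j+aj$ for all $j\ge1$ form a relatively compact set. Summing over $j$ shows that the laws are exponentially tight.

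We now use Dembo and Zeitouni (1998, corollary 4.6.14). It states that exponentially tight laws on a locally convex Hausdorff space, whose scaled log moment generating functions converge to a finite Gateaux differentiable limit, satisfy the large deviation principle with the Legendre transform of that limit as rate function. Applied to signed Radon measures with the vague topology, it gives (b) by (10). □

We can now prove the two theorems.

**Proof of theorem 1.** Any sequence in $T$ has a regular subsequence, along which $m_n(\tau_n)$ is of order $\sqrt n$. Part (a) thus follows from corollary 1.

For (b), let $\tau_n\to\tau_\infty$ in $T$ and $u_n\to u$ in $[\epsilon,1-\epsilon]^p$. By lemma 3(b), proposition 2 applies with $\nu=\lambda_v$. By (6), $q(t,\cdot)$ is proportional to the $N(tv,H_v^{-1})$ density. With the gradient taken in $(t,b)$, the proposition gives

$$\operatorname*{ess\,sup}_{|t|\le1,\ b}\ (1+|b|)^{p+1}\{|q_n-q|+|\nabla(q_n-q)|\}\to0.$$

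Let $G_n(t,\cdot)$ be the Rosenblatt map of $q_n(t,\cdot)$. Let $G$ be that of $N(0,H_v^{-1})$, which is a smooth diffeomorphism. Each component of $G_n$ is a ratio of two integrals of $q_n$ over coordinate slices. So $G_n(t,b)-G(b-tv)$ tends to zero on compact sets, both uniformly and in Lipschitz constant. The same is then true of the remainder $\zeta_n$ defined by

$$G^{-1}(G_n(t,b))=b-tv+\zeta_n(t,b). \tag{13}$$

Let $b_n(t)$ solve $G_n(t,b)=u_n$. The $j^{th}$ component of $G_n$ depends only on the first $j$ coordinates of $b$ and increases strictly in the $j^{th}$. Induction on $j$ shows that $b_n(t)\to G^{-1}(u)+tv$ uniformly in $|t|\le1$. In particular, $b_n(t)$ stays in a compact set.

The left side of (13) is constant along $b_n(t)$. Hence

$$|b_n(t)-b_n(0)-tv|\le o(1)\,\{|t|+|b_n(t)-b_n(0)|\},$$

and so $\{b_n(t)-b_n(0)\}/t\to v$ uniformly in $0<t\le1$.

Now $B_n(\tau_n+tm_n/n,u_n)=\hat\beta(\tau_n)+\ell_nb_n(t)$. Since the sequences were arbitrary,

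$$\frac{B_n(\tau+h,u)-B_n(\tau,u)}h-\beta_0'(\tau)\to0$$

uniformly over $\tau\in T$, $u\in[\epsilon,1-\epsilon]^p$ and $0<h\le m_n(\tau)/n$. Finally, $x^T\beta_0'(\tau)$ is bounded away from zero on $\mathcal X\times T$, and any two levels in $T$ are joined by finitely many such steps. □

**Proof of theorem 2.** For every $\eta>0$, regular variation gives $C^{-1}\tau^{\gamma+\eta}\le g(\tau)\le C\tau^{\gamma-\eta}$ on $(0,1/2]$. Since $\gamma\ge1/2$, we have $m_n(\tau)\ll n\tau$ uniformly on $[n^{-1+\epsilon},1/2]$ for every $\epsilon>0$. In case (c), $\gamma=1/2$, so also $m_n(\tau)\gg\log n$ on this range. Corollary 1 proves (c).

In cases (a) and (b), the order of $\tau_n^*$ is given by (12). Call a level $\tau$ *bad* if $\min_{x\in\mathcal X}x^T\bar\beta_n'(\tau)\le0$. Fix $0<\epsilon<1/4$.

*Step 1: levels far above $\tau_n^*$.* There is an $L$ such that, for large $n$, no level in $[L\tau_n^*,1/2]$ is bad on $\Omega_n$. Otherwise there would be a regular subsequence of bad levels with $\tau_n/\tau_n^*\to\infty$. Potter's bounds for regularly varying functions would give $m_n(\tau_n)\gg\log n$, contradicting corollary 1.

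*Step 2: levels just above $\tau_n^*$.* Choose $a<I_*$ with $a(1+\epsilon)^\gamma>I_*$. The set $\mathcal K=\{J\le a\}$ is compact, and $\Psi>0$ on it.

We claim that for some $\eta>0$ the following holds on $\Omega_n$, for all large $n$ and all $\tau\in[\tau_n^*,L\tau_n^*]$: if $d(\nu_{n,\tau},\mathcal K)<\eta$, then $[\tau,\tau+1/n]$ contains no bad level. If not, along some subsequence we would have $\nu_{n,\tau_n}\to\nu\in\mathcal K$, with a bad level $\tau_n+t_nm_n/n$ where $0\le t_n\le1/m_n$. By lemma 4, $V_\nu$ is superlinear. Then (9) gives $\Psi(\nu)\le0$, a contradiction.

Apply (11) and the upper bound in lemma 6(b), with the grid $\{\tau-\delta_n,\tau,\tau+\delta_n\}$, to the closed set $\{d(\cdot,\mathcal K)\ge\eta\}$. Lemma 6 holds for arbitrary sequences $\tau_n$ and $\omega_n$. So, uniformly in $\tau\in[\tau_n^*,L\tau_n^*]$,

$$P(\Omega_n\cap\{[\tau,\tau+1/n]\text{ contains a bad level}\})\le e^{-(a-o(1))m_n(\tau)}.$$

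By (12) and a union bound, the probability that $\Omega_n$ occurs and $[(1+\epsilon)\tau_n^*,L\tau_n^*]$ contains a bad level is at most

$$n^{\kappa\{1-a(1+\epsilon)^\gamma/I_*\}+o(1)}\to0.$$

Together with step 1, this gives $P(\hat\tau_n>(1+\epsilon)\tau_n^*)\to0$.

*Step 3: levels just below $\tau_n^*$.* Now choose $a>I_*$ with $a(1-\epsilon)^\gamma<I_*$. By lemma 4 there is a $\nu^*$ with $J(\nu^*)<a$ and $\Psi(\nu^*)<0$.

Arguing from (9) as in step 2, we find an open neighborhood $O$ of $\nu^*$ with the following property. On $\Omega_n$, for large $n$ and $\tau\in[\tau_n^*/2,\tau_n^*]$, the relation $\nu_{n,\tau}\in O$ implies $\min_{x\in\mathcal X}x^T\bar\beta_n'(\tau)<0$. We may take $O$ to be defined by finitely many functions in $C_c(\mathbb S)$. Membership in $O$ then depends only on the restriction of a measure to some set $\{r\le r_0\}$.

Let $\mathcal G_n$ be a maximal progression with step $\delta_n$ in $[(1-2\epsilon)\tau_n^*,(1-\epsilon)\tau_n^*]$, and select every second interior level. By (12) there are $n^{\kappa+o(1)}$ selected levels.

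Let $\omega\in\Omega_n$. By lemma 6(a), the events $\{\nu_{n,\tau}\in O\}$ at the selected levels involve disjoint sets of responses. By lemma 5 they are independent under $P^\omega$. By lemma 6(b), each has probability at least $e^{-am_n(\tau)}$ for large $n$, uniformly in $\omega$ and $\tau$. So the $P^\omega$-probability that none occurs is at most

$$\exp\left(-n^{\kappa\{1-a(1-\epsilon)^\gamma/I_*\}+o(1)}\right)\to0.$$

By (11), with probability tending to one some selected level has $\min_{x\in\mathcal X}x^T\bar\beta_n'(\tau)<0$. Hence $P(\hat\tau_n<(1-2\epsilon)\tau_n^*)\to0$. □

## 5 Crossing with a Prior on σ

Let assumption 5 hold, and suppose $\xi<1$ whenever assumption 4 is in force. It remains to show that $\gamma=1$ and to prove proposition 2 in this case. Put $\hat\sigma_n(\tau)=R_\tau(\hat\beta(\tau))/n$.

**Lemma 7.**

*(a) Under assumption 4, $\sigma_0$ is regularly varying at $0$ with index $1-\xi$. Hence $\sqrt{\sigma_0/s}$ has index $1$.*

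*(b) The events $\Omega_n$ in lemma 2 can be chosen so that $\hat\sigma_n(\tau_n)/\sigma_0(\tau_n)\to1$ for every regular sequence with $\tau_n\ge n^{-2/3}$.*

*Proof.* With $S(\tau)=\int_0^\tau us(u)\,du$, formula (3) reads

$$\sigma_0(\tau)=(1-\tau)S(\tau)+\tau\int_\tau^1(1-u)s(u)\,du.$$

This is bounded on $(0,1)$ by assumption 5. Under assumption 4, Karamata's theorem shows that both terms have index $1-\xi$, and that $S(\tau)\sim\tau^2s(\tau)/(1-\xi)$. This proves (a).

It also shows that $\tau_n^2s_n=O(\sigma_0(\tau_n))$ for regular sequences. By lemma 3(a), we may therefore replace $n\hat\sigma_n(\tau)$ in (b) by $Q_n(\tau)=R_\tau(\beta_0(\tau))$.

The vectors $v(u)$ are bounded on $(0,1)$, because $\int|x^Tv(u)|\,d\mu=1$ and $\mu$ is non-degenerate. Writing $Y_i-x_i^T\beta_0(\tau)=\int_\tau^{U_i}x_i^T\beta_0'(u)\,du$, we obtain, uniformly in $\tau$,

$$EQ_n(\tau)=n\int_0^1\{\min(u,\tau)-u\tau\}\,\bar x_n^T\beta_0'(u)\,du=(1+o(1))\,n\sigma_0(\tau).$$

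We also obtain

$$Q_n(\tau)-EQ_n(\tau)=\tau\sum_{i\le n}(Y_i-EY_i)+\int_0^\tau W_n(u)^T\beta_0'(u)\,du. \tag{14}$$

The $Y_i$ are dominated by the i.i.d. integrable variables $M|\beta_0(U_i)|$, so the strong law applies to them and to their check losses. Thus $Q_n(\tau)/n\to\sigma_0(\tau)$ a.s. for each $\tau$. The functions $Q_n/n$ are a.s. equi-Lipschitz on compact subsets of $(0,1)$, so the convergence is locally uniform.

Under assumption 4, consider $\tau\in[n^{-2/3},1/2]$. There $\tau\le C\sigma_0(\tau)$, so the first term in (14) is a.s. $o(n\sigma_0(\tau))$ uniformly.

By the Borel–Cantelli lemma, $U_i\ge1/(i\log^2i)$ for all large $i$. Hence $\min_{i\le n}U_i\ge1/(n\log^2n)$ for all large $n$. With lemma 2(b), this gives $|W_n(u)|\le Cnu\log^3n$ for all $u$, and $|W_n(u)|=o(nu)$ uniformly in $u\ge n^{-3/4}$. The integral in (14) is therefore at most

$$Cn\,S(n^{-3/4})\log^3n+o(n)\,S(\tau)$$

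in absolute value. This is $o(n\sigma_0(\tau))$ uniformly, because $S(n^{-2/3})\le S(\tau)\le2\sigma_0(\tau)$ and $S$ has positive index.

Finally, a sequence that tends to zero a.s. is a.s. eventually bounded by some non-random null sequence. Adding such bounds to the definition of $\Omega_n$ gives (b). □

**Proof of proposition 2 with a prior on $\sigma$.** Let $N=n+a_1$. Integrating out $\sigma$ gives

$$\Pi_{n,\tau}(d\beta)\propto\{a_2+R_\tau(\beta)\}^{-N}\pi(\beta)\,d\beta.$$

Let $\Delta_n=\bar Y_n-\bar x_n^T\hat\beta(\tau_n)$ and $F_N(y)=(1+y/N)^{-N}$. Define $y_n$ and $w_n$ as before. By (4) and lemma 1(c) we can take

$$q_n(t,b)=w_n(b)\,F_N(\theta_n(t)\,y_n(t,b)),\qquad\theta_n(t)=\frac{N\sigma_0(\tau_n)}{a_2+n\hat\sigma_n(\tau_n)+tm_n\Delta_n}.$$

Jensen's inequality gives $\rho_{\tau_n}(\Delta_n)\le\hat\sigma_n(\tau_n)$. Hence

$$\frac{m_n|\Delta_n|}{n\hat\sigma_n(\tau_n)}\le\frac{m_n}{n\min(\tau_n,1-\tau_n)}\to0.$$

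Also $n\sigma_0(\tau_n)\to\infty$. Lemma 7 then shows that $\theta_n\to1$ and $\theta_n'\to0$ uniformly on $[-1,1]$.

The functions $F_N$ and $-F_N'$ converge locally uniformly to $e^{-y}$. For $y\ge0$, the quantity $(1+y/N)^N$ increases with $N$. So for every $j$, both functions are eventually bounded by $C_j(1+|y|)^{-j}$ on $y\ge-C$.

The limits and bounds for $y_n$, $w_n$ and their gradients in section 4 used nothing about $\sigma(\tau)$ beyond its continuity, positivity and boundedness. They therefore remain valid, and the chain rule gives both parts of the proposition. □

**Remark 2.** The loss in theorem 2(a) comes from learning a separate scale at each level. Suppose instead that one statistic $\tilde\sigma_n$, converging a.s. to some $\sigma>0$, is used at all levels. Under assumption 5, $\hat\sigma_n(1/2)$ is an example. We may add this convergence to $\Omega_n$ as in lemma 7. Proposition 2 then holds with $q_n=w_n\exp(-\sigma y_n/\tilde\sigma_n)$, so all the conclusions for fixed $\sigma$ continue to hold.

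## 6 Conclusion

ALD posteriors fitted separately at a continuum of central levels are eventually compatible. Their means do not cross, and neither do suitably coupled draws. Crossing begins in the tail, where the effective number of observations $\sqrt{n\sigma(\tau)/s(\tau)}$ falls to $\kappa\log n/I_*$. A prior on $\sigma$ moves this point to $n^{-1/2+o(1)}$, whereas a common scale keeps the fits ordered further out by a power of $n$.

These results are asymptotic and concern a fixed number of covariates, so they do not rule out the crossings seen in small samples. The constant $I_*$ is characterized variationally and has not been evaluated in closed form. For fixed $\sigma$ and $\xi=0$ we have only an upper bound on the last crossing level.
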